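# Joint Coding for Distributed Storage: The Exact Tradeoff for Ranked Codes, and When MDS Codes Are Optimal

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study how reliably many data objects can be stored on $n$ nodes, each accessible independently with probability $p$, when the budget is $T$ per object and the objects may be coded together. Call a code *ranked* if, for each object, the nodes can be linearly ordered by their usefulness in recovering it. This class contains every storage allocation, symmetric or not, and every systematic MDS code. We determine the optimal average recovery probability over ranked codes, linear or not, for all $n$, $p$, and $T$. The optimum comes from a new family of linear codes. For $2\le k<n$, we then show that the systematic $(n,k)$ MDS code is optimal among ranked or systematic codes if and only if $1-p\le 1/k$. It is optimal among all codes if $1-p\le 2/(k^2-k+2)$. For fixed $pT>1$ and large $n$, the new codes reduce its expected data loss by an explicit constant factor, which can be as small as $0.655\ldots$ in the limit. Whether unranked codes can improve on the tradeoff remains open.

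## I. INTRODUCTION

Leong, Dimakis, and Ho [1] asked how much reliability a storage budget can buy. In their model, node $i$ holds an amount $x_i$ of coded data about one object of unit size, with $\sum_i x_i\le T$. Each of the $n$ nodes is accessible independently with probability $p$, and recovery succeeds when the accessible amounts add up to at least 1. They showed that equal spreading has a vanishing additive gap to the optimum when $pT>1$, although the optimal allocation need not be symmetric.

A storage system holds many objects, however, and need not code them separately. A systematic $(n,k)$ MDS code stores $k$ objects with a budget of $n/k$ each. As with equal spreading, any $k$ nodes recover everything. In addition, each object is recovered whenever its own node is accessible. Once objects share storage, the choice of code and the choice of allocation can no longer be separated.

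The systematic MDS code is the natural candidate for the optimum, but it can be beaten. For $(n,p,T)=(6,\frac35,2)$, the expected fraction of objects lost is $0.1792$ under equal spreading, $0.16$ under replication, and $0.126976$ under the systematic MDS code. A code given below loses $0.123904$.

The following scheme shows where the savings come from. Index the objects by ordered pairs $(a,b)$ of distinct nodes. Node $b$ stores the objects $(b,\cdot)$ uncoded, together with $n-2$ consecutive differences of the $n-1$ objects $(\cdot,b)$. Any other node $a$ supplies object $(a,b)$, which unlocks all of these differences. Whenever at least two nodes are accessible, the scheme is as good as duplication, yet its budget is only $2-\frac1{n-1}$.

**Our Contribution:** We develop this idea into a family of codes, which we call *hub codes*, and prove a converse that matches them exactly within the class of ranked codes. This solves the many-object problem in that class for every $n$, $p$, and $T$. It also solves it for every correlated failure model that treats the nodes symmetrically. We then find the exact failure probability at which systematic MDS codes stop being optimal among ranked or systematic codes, and we compute the asymptotic gain of hub codes.

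We do not prove that hub codes are optimal among all codes, except in the range covered by Theorem 2(c). Our construction uses $n!$ objects, a number we have not tried to reduce.

**Related Work:** The single-object problem is treated further in [2]. It is tied to conjectures of Erdős, Samuels, and Csóka [3], [4], and it has a polynomial-time approximation scheme [5]. We know of no general exact solution to it.

When each object must be recoverable from all sets of a prescribed size, separate MDS coding is optimal. This is the theory of priority encoding and symmetrical multilevel diversity coding [6]–[8]. Our Lemma 1 extends its total-storage bound to arbitrary recovery families, and follows it in using Han's inequality [9]. For asymmetric recovery requirements, coding across objects is known to help in small instances [10].

The closest model to ours is that of Ahmed and Wagner [11], in which the recovered part of a source may depend on which descriptions arrive. They prove optimality results, using systematic MDS codes among others, when any $k$ descriptions carry no excess rate. Our gains come from dropping that requirement. Partial recovery with one symbol per transmission is studied in [12]–[14].

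Several of our tools are borrowed. Indexing data by configurations of nodes is familiar from coded caching [15]. Coding over overlapping groups appears in [16], and the determinant argument comes from network coding [17]. The rank argument in Lemma 4 is of a standard kind used for weak saturation [18].

Section II states the results, and Section III proves them.

## II. PROBLEM DEFINITION AND MAIN RESULTS

Our notation is as follows:

- $n$: number of nodes, $n\ge2$
- $K$: number of objects, which the designer may choose
- $p$: access probability, $0<p<1$, with $q\triangleq1-p$
- $T$: storage budget per object, $T>0$
- $w_r$: probability $\binom nr p^rq^{n-r}$ that exactly $r$ nodes are accessible

We write $A+i$ and $A-i$ for adding and removing an element, and $\mathbf I[\cdot]$ for an indicator.

The objects $W_1,\dots,W_K$ are independent and uniform on a finite alphabet. Entropy is normalized so that $H(W_j)=1$. A *code with budget $T$* stores in node $i$ an arbitrary function $X_i$ of the objects, subject to
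$$\sum_{i=1}^n H(X_i)\le KT .$$
The *recovery family* $\mathcal F_j$ consists of the node sets $A$ for which $X_A\triangleq(X_i)_{i\in A}$ determines $W_j$. Let $d_r$ be the probability that a uniformly random $r$-set of nodes recovers a uniformly random object. The *recovery probability* of the code is
$$P\triangleq\sum_{r=1}^n w_rd_r ,$$
so that $1-P$ is the expected fraction of data lost.

A family $\mathcal F$ is *ranked* if the nodes can be ordered so that replacing a member of any $A\in\mathcal F$ by an earlier nonmember gives a set in $\mathcal F$. Such families are called shifted in combinatorics and hierarchical in secret sharing [19]. A family is *systematic* if it contains a singleton. A code is ranked, or systematic, if all its recovery families are. The order may differ from one object to another.

The family $\{A:\sum_{i\in A}x_i\ge1\}$ of an allocation is ranked. So are the families of a systematic MDS code. Placing ranked codes side by side on disjoint sets of objects gives a ranked code. Our main problem is

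$\mathbf\Pi(n,p,T)$: maximize $P$ over all $K$ and all ranked codes with budget $T$.

Denote its supremum by $P^*(n,p,T)$.

A *profile* is an integer sequence $\mathbf g=(g_1,\dots,g_n)$ that is either identically zero or satisfies $1\le g_1\le\dots\le g_n\le n$. We set $g_0\triangleq0$. In the hub code with profile $\mathbf g$, each object has its own order on the nodes. A set of $r$ nodes recovers the object exactly when it contains one of the first $g_r$ nodes in that order, which are the object's *hubs*. The probability that a random $r$-set misses $a$ given nodes is
$$y_r(a)\triangleq\binom{n-a}{r}\Big/\binom nr .$$
The recovery probability and budget of the hub code will turn out to be
$$P(\mathbf g)\triangleq\sum_{r=1}^n w_r\bigl(1-y_r(g_r)\bigr),\qquad 
\tau(\mathbf g)\triangleq n\sum_{r=1}^n\frac{y_r(g_{r-1})-y_r(g_r)}{r}.$$

Our first result says that mixtures of hub codes are optimal among ranked codes:

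**Theorem 1.**

*(a) For every ranked code with budget $T$, there is a random profile $\mathbf g$ such that*
$$\mathbb E[\tau(\mathbf g)]\le T\quad\text{and}\quad d_r\le1-\mathbb E[y_r(g_r)]\quad\text{for all }r .$$
*Conversely, for every random profile with rational probabilities, there is a linear ranked code with budget $\mathbb E[\tau(\mathbf g)]$ and $d_r=1-\mathbb E[y_r(g_r)]$ for all $r$.*

*(b) For $\lambda>0$ and $G\in\{0,\dots,n\}$, define the profile*
$$g^{\lambda,G}_r\triangleq\min\left\{G,\ \max_{1\le s\le r}\left\lceil\frac{s(n-s)w_s}{\lambda n}\right\rceil\right\}.$$
*Then, for all $n$, $p$, and $T$,*
$$P^*(n,p,T)=\inf_{\lambda>0}\ \max_{0\le G\le n}\Bigl\{P(\mathbf g^{\lambda,G})+\lambda\bigl(T-\tau(\mathbf g^{\lambda,G})\bigr)\Bigr\}.$$

Part (a) does not involve $p$. It therefore applies to any access model in which sets of the same size are equally likely. Part (b) says that the number of hubs should grow in proportion to $r(n-r)w_r$ until it reaches a cap.

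The systematic $(n,k)$ MDS code behaves like the profile that jumps from 1 to $n$ at $r=k$. Its recovery probability is
$$P_{\rm MDS}\triangleq\sum_{r<k}\frac rn\,w_r+\sum_{r\ge k}w_r .$$
The next theorem determines when such a jump is best. Its converses go beyond ranked codes.

**Theorem 2.** *Let $2\le k<n$ and $T=n/k$.*

*(a) If $q\le 1/k$, then $P\le P_{\rm MDS}$ for every code with budget $T$ in which each recovery family is ranked or systematic.*

*(b) If $q>1/k$, then some linear code with budget $T$, both ranked and systematic, has $P>P_{\rm MDS}$.*

*(c) If $q\le 2/(k^2-k+2)$, then $P\le P_{\rm MDS}$ for every code with budget $T$.*

Neither threshold depends on $n$. For example, the systematic $(14,10)$ Reed–Solomon code is optimal among all codes when $q\le\frac1{46}$. Among systematic codes, including nonlinear codes and codes with unequal node sizes, it is optimal exactly when $q\le\frac1{10}$.

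The improved code in the introduction uses the profile $(1,2,6,6,6,6)$ for one third of the objects and $(1,1,3,6,6,6)$ for the rest. These profiles have budgets $2.2$ and $1.9$.

Our last result measures the gain in the regime $pT>1$ considered in [1]. Put $t\triangleq1/T$ and $\rho\triangleq\frac{p(1-t)}{qt}>1$. For $\mu>0$, define
$$\varphi(\mu)\triangleq\sum_{\ell\in\mathbb Z}\ \min_{a\in\mathbb Z^+}\left\{\mu\,\mathbf I[\ell<0]+(1-t)^a\left(\rho^\ell-\mu-\frac{\mu at}{1-t}\right)\right\},\tag{1}$$
and let
$$\Gamma(p,T)\triangleq\frac{\rho-1}{1-t}\,\max_{\mu>0}\varphi(\mu).$$

**Theorem 3.** *If $pT>1$, then $0<\Gamma(p,T)<1$. If $p$ and $T$ are fixed with $pT>1$, and $n\to\infty$ through values for which $k=n/T$ is an integer, then the optimum over ranked codes satisfies*
$$\frac{1-P^*(n,p,T)}{1-P_{\rm MDS}}\longrightarrow\Gamma(p,T).$$
*Moreover, $\Gamma(p,T)\to e^{\gamma-1}=0.655\ldots$ as $T\to\infty$ and $pT\downarrow1$, where $\gamma$ is Euler's constant.*

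Thus, throughout this regime, long systematic MDS codes lose a constant factor more data than is necessary.

## III. ANALYSIS

We begin with a storage bound that holds for every code. Let $\mathcal D(A)$ be the set of objects recovered by $A$. Let $h_r$ be the average of $H(X_A)/K$ over all $r$-sets $A$. Then $h_0=0$, $h_1\le T/n$, and $h_r\ge d_r$. Define
$$\Delta(A)\triangleq\sum_{i\in A}H(X_{A-i})-(|A|-1)H(X_A),\qquad \Delta_r\triangleq(r+1)h_r-rh_{r+1}.$$
The average of $\Delta(A)$ over $(r+1)$-sets is $K\Delta_r$. Since $\frac{\Delta_r}{r(r+1)}=\frac{h_r}r-\frac{h_{r+1}}{r+1}$, telescoping gives
$$\frac Tn\ \ge\ \sum_{r=1}^{k-1}\frac{\Delta_r}{r(r+1)}+\frac{d_k}{k}\qquad\text{for each }k\in\{1,\dots,n\}.\tag{2}$$

Han's inequality [9] states that
$$\sum_{i\in A}H(X_{A-i}\mid V)\ge(|A|-1)H(X_A\mid V)$$
for any random variable $V$. Take $V=W_J$ with $J\subseteq\mathcal D(A)$, and substitute
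$$H(X_{A-i}\mid W_J)=H(X_{A-i})+H(W_J\mid X_{A-i})-|J|,\qquad H(X_A\mid W_J)=H(X_A)-|J| .$$
We obtain
$$|J|\le\Delta(A)+\sum_{i\in A}H(W_J\mid X_{A-i})\qquad\text{for all }J\subseteq\mathcal D(A).\tag{3}$$

Call a set $A$ *robust* for $\mathcal F$ if $A-i\in\mathcal F$ for every $i\in A$. Let $\nu_r(\mathcal F)$ be the fraction of $(r+1)$-sets that are robust, and define the *cost* of $\mathcal F$ by
$$\kappa(\mathcal F)\triangleq\mathbf I[\mathcal F\ne\emptyset]+n\sum_{r=1}^{n-1}\frac{\nu_r(\mathcal F)}{r(r+1)} .$$

**Lemma 1.** *Every code with budget $T$ satisfies $\Delta_r\ge\frac1K\sum_j\nu_r(\mathcal F_j)$ for $1\le r<n$, and*
$$T\ge\frac1K\sum_{j=1}^K\kappa(\mathcal F_j).$$

*Proof of Lemma 1:* In (3), let $J$ be the set of objects for which $A$ is robust. The conditional entropies vanish, and averaging over $(r+1)$-sets gives the first claim. The second claim follows from (2) with $k=n$. ∎

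We next compute the cost of a hub family. For a nondecreasing sequence $\mathbf g$ with entries in $\{0,\dots,n\}$, let
$$\mathcal F(\mathbf g)\triangleq\{A\ne\emptyset:\min A\le g_{|A|}\}.$$
This family is ranked and closed under taking supersets. An $(r+1)$-set is robust for it exactly when it contains at least two of the nodes $1,\dots,g_r$.

Let $Q_r(a)$ be the probability that a random $(r+1)$-set contains at most one of $a$ given nodes. An $(r+1)$-set containing none of them has $r+1$ subsets of size $r$ that avoid them, and one containing exactly one of them has a single such subset. Hence
$$Q_r(a)=(r+1)y_r(a)-r\,y_{r+1}(a)=y_r(a)\left(1+\frac{ra}{n-r}\right).\tag{4}$$
It follows that
$$\frac{1-Q_r(a)}{r(r+1)}=\frac{1-y_r(a)}{r}-\frac{1-y_{r+1}(a)}{r+1}.$$
Summing over $r$ with $a=g_r$, and using $\mathbf I[\mathcal F(\mathbf g)\ne\emptyset]=1-y_n(g_n)$, we arrive at
$$\kappa(\mathcal F(\mathbf g))=\mathbf I[g_n\ge1]+n\sum_{r=1}^{n-1}\frac{1-Q_r(g_r)}{r(r+1)}=\tau(\mathbf g).\tag{5}$$

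Lemma 2 reduces every ranked family to a mixture of hub families:

**Lemma 2.** *Let $\mathcal F$ be a ranked recovery family. There is a random profile $\mathbf g$ such that $\mathbb E[\tau(\mathbf g)]=\kappa(\mathcal F)$ and, for each $r$, the fraction of $r$-sets in $\mathcal F$ is at most $1-\mathbb E[y_r(g_r)]$.*

*Proof of Lemma 2:* Relabel the nodes so that the order is $1,\dots,n$. For $1\le m\le n-r+1$, let $f(r,m)$ be the fraction of the $r$-sets with minimum $m$ that belong to $\mathcal F$.

Adding a uniformly random new element larger than $m$ shows that $f(r,m)$ is nondecreasing in $r$.

We claim that $f(r,m)$ is nonincreasing in $m$. Let $m\le n-r$, and let $A'$ be a uniform $r$-set with minimum $m$. If $m+1\notin A'$, replace $m$ by $m+1$. Otherwise, replace $m$ by a uniform element of $\{m+2,\dots,n\}\setminus A'$. By symmetry among $m+2,\dots,n$, the result $A$ is a uniform $r$-set with minimum $m+1$. Since $\mathcal F$ is ranked, $A\in\mathcal F$ implies $A'\in\mathcal F$, which proves the claim.

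Because $\mathcal F$ is ranked, a set $D$ is robust exactly when $D-\min D\in\mathcal F$. The number of $r$-sets in $\mathcal F$ and the number of robust $(r+1)$-sets are therefore
$$\sum_m\binom{n-m}{r-1}f(r,m)\qquad\text{and}\qquad\sum_m(m-1)\binom{n-m}{r-1}f(r,m).\tag{6}$$
Also, $\mathbf I[\mathcal F\ne\emptyset]=f(n,1)$. All of these quantities are linear in $f$.

Let $U$ be uniform on $(0,1)$. Let $g_r$ be the largest $m$ such that $f(s,m)$ is defined and exceeds $U$ for some $s\le r$, with $g_r=0$ if there is no such $m$. This sequence is nondecreasing. For $m\le n-r+1$, the two monotonicity properties show that $m\le g_r$ if and only if $f(r,m)>U$.

The function associated with $\mathcal F(\mathbf g)$ is thus $\mathbf I[f(r,m)>U]$, whose mean is $f(r,m)$. By linearity, $\mathcal F(\mathbf g)$ has, in expectation, the same cost as $\mathcal F$ and the same number of sets of each size.

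Finally, if $\mathbf g$ is nonzero, raise its zero entries to 1. This produces a profile and enlarges the family. It leaves (5) unchanged, because $Q_r(0)=Q_r(1)=1$. ∎

Lemma 3 constructs codes that meet the bound of Lemma 1:

**Lemma 3.** *For every nonzero profile $\mathbf g$ and every finite field with at least $2^n$ elements, there is a linear code with $K=n!$ and budget $\tau(\mathbf g)$ in which each recovery family is a relabeling of $\mathcal F(\mathbf g)$.*

*Proof of Lemma 3:* Each object is a field element, and the objects are indexed by the $n!$ orders of the nodes. For each *level* $r=1,\dots,n$, node $i$ stores
$$s_r\triangleq\frac Kr\bigl(y_r(g_{r-1})-y_r(g_r)\bigr)$$
linear combinations of those objects in whose order $i$ has a position in $(g_{r-1},g_r]$. The total storage is $K\tau(\mathbf g)$.

For an $r$-set $A$, let $N(A)$ be the set of objects in whose order the earliest member of $A$ has a position in $(g_{r-1},g_r]$. Then $|N(A)|=rs_r$. Split $N(A)$ into $r$ classes according to which member of $A$ is earliest. By symmetry, each class has $s_r$ objects. In particular, $s_r$ is an integer.

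The coefficients of the objects in $N(A)$, in the level-$r$ symbols held by $A$, form a square matrix. Its determinant is a nonzero polynomial in the coding coefficients. Indeed, if each $i\in A$ stores the objects of its own class uncoded, the matrix is a permutation matrix.

The product of these determinants over all nonempty $A$ has degree less than $2^n$ in each coefficient. We can therefore choose the coefficients so that all the matrices are invertible.

We show by induction on $r$ that an $r$-set $A$ recovers each object for which its earliest member has position at most $g_r$. If that position is at most $g_{r-1}$, then $r\ge2$, and an $(r-1)$-subset containing this member already recovers the object. Subtract all such objects from the level-$r$ symbols of $A$. The objects remaining in these symbols all lie in $N(A)$, so inverting the matrix recovers $N(A)$ and completes the induction.

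Each $\mathcal F_j$ thus contains its intended copy of $\mathcal F(\mathbf g)$. By Lemma 1 and (5),
$$\tau(\mathbf g)\ge\frac1K\sum_j\kappa(\mathcal F_j)\ge\kappa(\mathcal F(\mathbf g))=\tau(\mathbf g),$$
so no $\mathcal F_j$ has an additional robust set.

Suppose that $\mathcal F_j$ contained a set $A$ outside the intended family. Since $g_1\ge1$, the first node $a$ in the order of object $j$ recovers it alone, and $a\notin A$. Then $A+a$ would be an additional robust set, a contradiction. ∎

*Proof of Theorem 1:* Apply Lemma 2 to a uniformly random object, and then apply Lemma 1. This proves the first half of (a). For the second half, place copies of the codes of Lemma 3 side by side in the required proportions. Objects assigned the zero profile are not stored.

By (a), $P^*$ is the maximum of $\mathbb E[P(\mathbf g)]$ subject to $\mathbb E[\tau(\mathbf g)]\le T$. Irrational probabilities can be approximated within the budget by moving a little mass to the zero profile. Linear programming duality now gives
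$$P^*=\inf_{\lambda>0}\max_{\mathbf g}\bigl\{P(\mathbf g)+\lambda(T-\tau(\mathbf g))\bigr\}.\tag{7}$$
It remains to show that the maximum is attained at some $\mathbf g^{\lambda,G}$. The zero profile corresponds to $G=0$, so consider a nonzero profile.

By (5), both $P(\mathbf g)$ and $\tau(\mathbf g)$ consist of a constant plus one term depending on $g_r$ for each $r<n$. By (6), raising $g_r$ from $a$ to $a+1$ increases these terms by
$$w_r\,\delta\qquad\text{and}\qquad\frac{na}{r(n-r)}\,\delta,\qquad\text{where }\delta\triangleq\binom{n-a-1}{r-1}\Big/\binom nr .\tag{8}$$
The $r$th term of $P(\mathbf g)-\lambda\tau(\mathbf g)$ therefore does not decrease when $g_r$ moves toward
$$b_r\triangleq\min\left\{n,\left\lceil\frac{r(n-r)w_r}{\lambda n}\right\rceil\right\}.$$

The sequence $r(n-r)w_r$ is proportional to $\binom{n-2}{r-1}p^{r-1}q^{n-r-1}$. So $b_r$ is nondecreasing up to some $r_0$ and nonincreasing afterward. Set
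$$G\triangleq\max_{r_0\le s<n}\min\{g_s,b_s\}.$$

For $r_0\le r<n$, we have $g_r^{\lambda,G}=G$. This value lies between $g_r$ and $b_r$, because $g_s\le g_r$ for $s\le r$ and $b_s\le b_r$ for $s\ge r$.

For $r<r_0$, we have $g_r^{\lambda,G}=\min\{G,b_r\}$. This value also lies between $g_r$ and $b_r$, because $G\ge\min\{g_{r_0},b_{r_0}\}\ge\min\{g_r,b_r\}$.

Hence $\mathbf g^{\lambda,G}$ is at least as good as $\mathbf g$, which proves (b). ∎

For Theorem 2, we need to know the price of recovering more than the fraction $r/n$ that uncoded storage provides:

**Lemma 4.** *Let $1\le r\le n-2$. If each recovery family of a code is ranked or systematic, then*
$$d_r-\frac rn\le\frac{n-r}{r+1}\,\Delta_r.\tag{9}$$
*For an arbitrary code,*
$$d_r-\frac rn\le\frac{n-r}{2}\,\Delta_r.\tag{10}$$

*Proof of Lemma 4:* For (9), let $a$ be the first node in the order of $\mathcal F_j$, or a node with $\{a\}\in\mathcal F_j$. Each $r$-set $A\in\mathcal F_j$ that avoids $a$ gives a distinct robust set $A+a$. A fraction $r/n$ of all $r$-sets contain $a$. The fraction of $r$-sets in $\mathcal F_j$ is therefore at most $\frac rn+\frac{n-r}{r+1}\nu_r(\mathcal F_j)$, and Lemma 1 gives (9).

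For (10), let $A$ be an $r$-set. Let $J(A)$ consist of the objects $j\in\mathcal D(A)$ with the following property: for every $i\in A$, there is an $i'<i$ outside $A$ such that $A-i+i'\in\mathcal F_j$. For a fixed $j$, call $A$ *exceptional* if $j\in\mathcal D(A)\setminus J(A)$.

We claim that there are at most $\binom{n-1}{r-1}$ exceptional sets. Let $\partial A$ be the formal sum, over the field with two elements, of the $(r-1)$-subsets of $A$. If $1\notin A$, then $\partial A=\sum_{i\in A}\partial\bigl((A-i)\cup\{1\}\bigr)$. So the vectors $\partial A$ span a space of dimension at most $\binom{n-1}{r-1}$.

Suppose that the vectors of some nonempty collection of exceptional sets sum to zero. Choose a set $A$ in the collection whose elements have the largest sum. For each $i\in A$, the set $A-i$ lies in another member $A-i+i'$ of the collection, and maximality forces $i'<i$. Then $j\in J(A)$, a contradiction. The vectors of the exceptional sets are therefore independent, and the claim follows.

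Consequently, the average of $|J(A)|/K$ over $r$-sets is at least $d_r-r/n$.

To bound this average from above, put $B=A-i$. Given $X_B$, the objects in $\mathcal D(B+i)\cap\mathcal D(B+i')$ are determined both by $X_i$ and by $X_{i'}$. Their entropy given $X_B$ is thus at most $I(X_i;X_{i'}\mid X_B)$. By (3) and subadditivity,
$$|J(A)|\le\Delta(A)+\sum_{i\in A}\ \sum_{i'\notin A,\ i'<i}I(X_i;X_{i'}\mid X_{A-i}).$$

The quantity $I(X_i;X_{i'}\mid X_B)$ is symmetric in $i$ and $i'$. Its average over all $(r-1)$-sets $B$ and distinct $i,i'\notin B$ is
$$K(2h_r-h_{r-1}-h_{r+1})=\frac Kr(\Delta_r-\Delta_{r-1}).$$
Averaging over $A$ therefore yields
$$d_r-\frac rn\le\Delta_{r-1}+\frac{n-r}2(\Delta_r-\Delta_{r-1}).$$
This implies (10), since $\Delta_{r-1}\ge0$ and $n-r\ge2$. ∎

*Proof of Theorem 2:* Put $\theta\triangleq q/p$, so that
$$(n-r)w_r=\theta(r+1)w_{r+1}.\tag{11}$$
The condition in (a) is $\theta(k-1)\le1$, and the stronger condition in (c) is $\theta\binom k2\le1$. Under either condition, (11) shows that $rw_r$ is nondecreasing for $r\le k$.

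Let $\sigma_r$ be the coefficient of $\Delta_r$ in (9) for part (a), and in (10) for part (c). By (11), the quantity $r(r+1)\sigma_rw_r$ equals
$$\theta r\cdot(r+1)w_{r+1}\quad\text{in case (a)},\qquad\theta\binom{r+1}2\cdot(r+1)w_{r+1}\quad\text{in case (c)}.$$
In both cases it is at most $kw_k$ for $r<k$. Lemma 4, followed by (2) with $T=n/k$, gives
$$\sum_{r=1}^{k-1}w_r\Bigl(d_r-\frac rn\Bigr)\le kw_k\sum_{r=1}^{k-1}\frac{\Delta_r}{r(r+1)}\le w_k(1-d_k).$$
Since $d_r\le1$ for $r>k$, we conclude that $P\le P_{\rm MDS}$.

For (b), start from the profile equal to 1 for $r<k$ and to $n$ for $r\ge k$. It has budget $n/k$ and recovery probability $P_{\rm MDS}$. Modify it in two ways, and apply (8):

- Raising $g_{k-1}$ to 2 adds a positive amount of storage. The gain in recovery probability per unit added is
$$\frac{(k-1)(n-k+1)w_{k-1}}n=\theta(k-1)\frac{kw_k}n .$$
- Lowering $g_k$ to $n-k$ saves a positive amount of storage. Only the step with $a=n-k$ has $\delta\ne0$, so the loss per unit saved is $kw_k/n$.

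Mix the two modified profiles in the rational proportions that restore the budget $n/k$. When $\theta(k-1)>1$, the gain exceeds the loss. By Lemma 3, the resulting code is linear, ranked, and systematic. ∎

Theorem 3 follows by passing to the limit in (7). We use an elementary fact about concave functions on $(0,\infty)$. Suppose they converge pointwise to a finite function $f$, and $f(\mu_2)>\max\{f(\mu_1),f(\mu_3)\}$ for some $\mu_1<\mu_2<\mu_3$. Then their suprema converge to $\max f$. Indeed, the suprema are eventually attained in $[\mu_1,\mu_3]$, where the convergence is uniform.

*Proof of Theorem 3:* We first examine $\varphi$. Comparing consecutive values of $a$ shows that the $\ell$th minimum in (1) is attained at
$$a_\ell\triangleq\left\lceil\frac{(1-t)\rho^\ell}{t\mu}\right\rceil ,$$
which is nondecreasing in $\ell$.

For $\ell<0$, the $\ell$th term is nonnegative, since $(1-t)^a(1+\frac{at}{1-t})\le1$. Taking $a=1$ shows that it is at most $(1-t)\rho^\ell$. For $\ell\ge0$, the term is strictly negative. By the inequality $x-R\le x^2/R$ for $R>0$, it is at least
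$$-\mu^2\rho^{-\ell}\,\sup_{a\ge1}\,(1-t)^a\Bigl(1+\frac{at}{1-t}\Bigr)^2.\tag{12}$$
Thus $\varphi$ is finite and concave, and $\varphi(\mu)<\frac{1-t}{\rho-1}$ for every $\mu$.

Shifting $\ell$ by one gives $\varphi(\rho\mu)=\rho(\varphi(\mu)-\mu)$. Hence $\varphi(\rho^m)=\rho^m(\varphi(1)-m)$ for all integers $m$. These values are positive for sufficiently negative $m$, tend to 0 as $m\to-\infty$, and are negative for large $m$. So $\varphi$ satisfies the three-point condition above and attains a positive maximum. This proves $0<\Gamma<1$.

Next, substitute $\lambda=\mu w_kk^2/n$ in (7) to obtain
$$\frac{1-P^*}{w_k}=\sup_{\mu>0}\varphi_n(\mu),\qquad\varphi_n(\mu)\triangleq\min_{\mathbf g}\left\{\frac{1-P(\mathbf g)}{w_k}+\frac{\mu k^2}n\bigl(\tau(\mathbf g)-T\bigr)\right\}.$$
Each $\varphi_n$ is concave. We show that $\varphi_n(\mu)\to\varphi(\mu)$ for fixed $\mu$.

The zero profile gives the value $1/w_k-\mu k$. This tends to infinity, because $t<p$ makes $w_k$ exponentially small. By (5), a nonzero profile gives the value $w_0/w_k+\sum_{r=1}^{n-1}c_r(g_r)$, where
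$$c_r(a)\triangleq\frac{w_r}{w_k}\,y_r(a)+\frac{\mu k^2}{r(r+1)}\bigl(\mathbf I[r<k]-Q_r(a)\bigr).$$
For fixed $\ell$ and $a$, (4) shows that $c_{k+\ell}(a)$ converges to the expression in braces in (1). The convergence is uniform in $a\le n$, because $y_r(a)\le(1-r/n)^a$.

For the upper bound, fix $M$ and take
$$g_r=\begin{cases}1,&r<k-M,\\ a_{r-k},&|r-k|\le M,\\ n,&r>k+M.\end{cases}$$
The terms with $r>k+M$ vanish. Since $w_r/w_k\le\rho^{r-k}$ for $r\le k$, the terms with $r<k-M$ contribute $O(\rho^{-M})$. Letting $n\to\infty$ and then $M\to\infty$ gives $\limsup_n\varphi_n(\mu)\le\varphi(\mu)$.

For the lower bound, consider any nonzero profile. Choose $t'\in(t,p)$, and set $r_1\triangleq\lfloor t'n\rfloor$ and $\rho'\triangleq\frac{p(1-t')}{qt'}>1$. Then $w_r/w_k\ge(\rho')^{r-k}$ for $k\le r\le r_1$. The terms outside $|r-k|\le M$ fall into three ranges:

- For $r<k-M$, we have $c_r\ge0$.
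- For $k+M<r<r_1$, (4) gives
$$c_r(a)\ge y_r(a)\Bigl((\rho')^{r-k}-\frac{\mu a}{1-t'}\Bigr)\ge-(1-t)^a\Bigl(\frac{\mu a}{1-t'}\Bigr)^2(\rho')^{k-r}.$$
These terms sum to at least $-O((\rho')^{-M})$, uniformly in $n$ and $\mathbf g$.
- For $r\ge r_1$, (4) and $g_{r+1}\ge g_r$ give
$$\frac{Q_r(g_r)}{r(r+1)}\le\frac{y_r(g_r)}r-\frac{y_{r+1}(g_{r+1})}{r+1}.$$
These terms therefore sum to at least $y_{r_1}(g_{r_1})\bigl(w_{r_1}/w_k-\mu k^2/r_1\bigr)$, which is nonnegative for large $n$.

Minimizing the remaining $2M+1$ terms separately, and letting $n\to\infty$ and then $M\to\infty$, gives $\liminf_n\varphi_n(\mu)\ge\varphi(\mu)$.

Hence $(1-P^*)/w_k\to\max\varphi$. By dominated convergence,
$$\frac{1-P_{\rm MDS}}{w_k}=\sum_{r<k}\frac{w_r}{w_k}\Bigl(1-\frac rn\Bigr)\longrightarrow\frac{1-t}{\rho-1},$$
so the ratio of the two losses tends to $\Gamma$.

Finally, let $T\to\infty$ and $pT\downarrow1$, so that $t\to0$ and $\rho\to1$. Regard $(\ln\rho)\,\varphi(\mu)$ as a Riemann sum in $x=\ell\ln\rho$. With $v=at$, its summand converges, locally uniformly in $x$, to
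$$\min_{v\ge0}\bigl\{\mu\,\mathbf I[x<0]+e^{-v}(e^x-\mu-\mu v)\bigr\}=\mu\bigl(\mathbf I[x<0]-e^{-e^x/\mu}\bigr).$$
By (12) and the bound for $\ell<0$, the summand is $O(e^{-|x|})$ uniformly for $t\le\frac12$. Therefore
$$(\ln\rho)\,\varphi(\mu)\longrightarrow\mu\int_{-\infty}^\infty\bigl(\mathbf I[x<0]-e^{-e^x/\mu}\bigr)\,dx=\mu(\gamma-\ln\mu).$$
The limit has a strict maximum of $e^{\gamma-1}$ at $\mu=e^{\gamma-1}$, so the maxima converge to this value. Since $\frac{\rho-1}{(1-t)\ln\rho}\to1$, we conclude that $\Gamma\to e^{\gamma-1}$. ∎
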